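# A Fluctuation–Dissipation Theorem for Generalization in Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the generalization gap of a model trained by gradient descent with Gaussian noise can be computed from the run that produced it. Up to a vanishing error, the gap is the covariance, across training samples, between a sample's loss and a weight recording how the noise was aligned with its gradients. The weights come from an effective Gram matrix and need no retraining, held-out data or Hessians. The theorem holds for every training loss, architecture, data distribution, dimension and step size, so it covers non-smooth and chaotic training. Its only condition is a bound $\kappa$ on an observed quantity, the squared size of each sample's gradient history in units of the noise. Information-theoretic bounds on the gap are of order $\sqrt\kappa$. Our estimate is consistent for every constant $\kappa$, even when the gap is close to one. The rate is logarithmic in general, and polynomial under a spectral condition that can be checked on the run. Under that condition $\kappa$ may grow as a small multiple of $\log n$, and no estimator works at a large multiple.

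**Keywords:** generalization gap, Langevin dynamics, fluctuation–dissipation, effective Gram matrix, adaptive data analysis

## 1 Introduction

Take $n$ samples from the uniform distribution on a domain with many more than $n^2$ points, and a model with one parameter per point, initialized at zero. One training step raises the parameter of each training point by $4$ and adds a standard Gaussian $\xi_z$ to every parameter. The model errs on $z$ if the parameter of $z$ is below $2$. Its training error is about 2% and its test error is about 98%, so no upper bound on the gap can be informative. Yet the run reveals the test error. Give training point $z$ the weight $e^{-4\xi_z-8}$. This shifts the mean of $\xi_z$ by $-4$, which cancels the effect of training, and the weighted training error converges to the test error.

Yang and Chaudhari (2025) set out to compute the gap of a general network, and not merely to bound it. They showed that a leave-one-out proxy $\bar\Delta_n$ satisfies $\frac{d}{dt}\bar\Delta_n=-\bar c_n\bar\Delta_n+\bar\epsilon_n$. The perturbation factor $\bar\epsilon_n$ is the trace of the gradient covariance divided by $n-1$, and it is observed during training. The contraction factor $\bar c_n$ is defined through retrained trajectories. Information-theoretic bounds use only the first factor, which is why they are loose. The second can be approximated by propagating Hessians, but this needs smoothness and control over how fast trajectories separate. When training is sensitive to single samples, even exact retraining can fail to find the gap of the model at hand.

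### 1.1 Contributions of this paper

We prove that for noisy training the contraction factor never has to be computed or controlled. The response of the model to a sample is already recorded in its response to the noise. We construct explicit weights $W_1,\dots,W_n$, with mean $\bar W$, such that

$$
\text{test loss}-\text{training loss}=\operatorname{Cov}_{i\sim\mathrm{Unif}[n]}\big(W_i/\bar W,\ \text{loss on }z_i\big)+o(1).
$$

Both sides refer to the realized model, and the relation holds at all checkpoints at once (Theorem 3). To our knowledge, this is the first consistent estimate of an order-one generalization gap, for a model trained on all its data, that assumes nothing about the landscape or the data distribution.

The weights in the opening example are classical likelihood ratios. They fail when the gradients of different samples share directions, even on a two-point domain. Our first new step removes the shared directions in a way that respects the order of time. Our second is an argument that identifies the test loss by matching an upper and a lower bound on the information that the trajectory carries about a block of samples.

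We also give an error bound in terms of the observed Gram spectrum (Theorem 4), show that some noise is necessary (Theorem 6), and treat mini-batches (Corollary 7).

## 2 Preliminaries

Let $S=(z_1,\dots,z_n)$ be i.i.d. from an unknown distribution $P$. From an initialization $w_0\in\mathbb R^d$ that is independent of $S$, and on which we condition, we run

$$
w_t=w_{t-1}-\frac{\eta_t}{n}\sum_{i=1}^n\nabla\ell(w_{t-1},z_i)+\sqrt{2\eta_t/\beta}\;\xi_t,\qquad t=1,\dots,T, \tag{1}
$$

with independent $\xi_t\sim N(0,I_d)$. Here $\nabla\ell$ may be any measurable vector field, such as the output of backpropagation in a ReLU network.

Models are evaluated by a measurable function $f(w,z)\in[0,1]$, such as the classification error or a clipped loss. The **test loss** is $R_t=\int f(w_t,z)\,dP(z)$. The **generalization gap** is $R_t-\frac1n\sum_if(w_t,z_i)$. We fix a nonempty set $\mathcal T\subseteq[T]$ of checkpoints.

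We measure steps and gradients in units of the noise:

$$
Y_t=\frac{w_t-w_{t-1}}{\sqrt{2\eta_t/\beta}},\qquad \phi^t(z)=-\frac{\sqrt{\beta\eta_t/2}}{n}\,\nabla\ell(w_{t-1},z).
$$

Stack these in time order into vectors $Y,\xi,\phi(z)\in\mathbb R^{Td}$, and write $\phi_i=\phi(z_i)$. Then (1) reads

$$
Y=\sum_{i=1}^n\phi_i+\xi. \tag{2}
$$

Our upper bounds use only that $\phi^t(z)$ is a function of $(z,Y_1,\dots,Y_{t-1})$ and that $w_t$ is a function of $Y$. They therefore also cover per-sample clipping, weight decay, and momentum or Adam applied to the noisy gradient. A vector $a\in\mathbb R^{Td}$ is **predictable** if its $t$-th block depends only on $S$, on $Y_1,\dots,Y_{t-1}$, and possibly on auxiliary variables independent of the run. We write

$$
\mathcal E(a)=\exp\big(\langle\xi,a\rangle-\tfrac12\|a\|^2\big).
$$

The **path Gram matrix** is

$$
K_{ij}=\langle\phi_i,\phi_j\rangle=\frac{\beta}{2n^2}\sum_t\eta_t\,\nabla\ell(w_{t-1},z_i)\cdot\nabla\ell(w_{t-1},z_j).
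$$

This is a rescaling of the loss path kernel (see Chen et al., 2025). Apart from the contribution of the mean gradient, its average diagonal entry is about $\beta/(2n)$ times the integrated perturbation factor. Throughout, $\kappa\ge1$, and $C$ denotes an absolute constant that may change from line to line.

## 3 Results

The proofs are in the appendix.

### 3.1 Noise replaces the leave-one-out trajectories

Let $w_t^{-i}$ be the run (1) with the $i$-th term deleted. The quantity $M_i=\mathcal E(-\phi_i)$ is the likelihood ratio of this run with respect to the full one. Set $\hat R_t^{(0)}=\sum_iM_if(w_t,z_i)/\sum_iM_i$.

**Lemma 1.** *We always have*

$$
\mathbb E\big[f(w^{-i}_t,z_i)-f(w_t,z_i)\big]=\mathbb E\big[(M_i-1)f(w_t,z_i)\big].
$$

*Suppose that along every trajectory $\sup_z\|\phi(z)\|^2\le\kappa$ and $\|\int\phi\phi^\top dP\|_{\rm op}\le\rho\kappa$. Then*

$$
\mathbb E|\hat R^{(0)}_t-R_t|\le 2e^{\kappa/2}\sqrt{1/n+\rho}.
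$$

The identity expresses the expected loss difference, including the whole effect of contraction, through one run. The error bound needs $\rho\ll1$, which means that no direction carries a sizable share of the gradients. Without this, the $M_i$ fluctuate together and $\hat R^{(0)}_t$ can be inconsistent (Section 4.1).

### 3.2 An effective Gram matrix removes the shared directions

Let $\Sigma=\frac1n\sum_i\phi_i\phi_i^\top$. For a scale $s>0$, take the Cholesky factorization $V_s=I+s\Sigma=LL^\top$, with $L$ lower triangular and of positive diagonal. Define

$$
b_i=L^{-1}\phi_i,\qquad W_i=\mathcal E(-b_i),\qquad \hat R^{(s)}_t=\frac{\sum_iW_if(w_t,z_i)}{\sum_iW_i}. \tag{3}
$$

The Gram matrix of the $b_i$ is $K(I+\frac snK)^{-1}$, which we call the **effective Gram matrix** at scale $s$. Unlike the matrix of that name in Yang and Chaudhari (2025), it involves no retrained trajectory. Its average diagonal entry is

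$$
\gamma(s)=\operatorname{tr}(\Sigma V_s^{-1})=\sum_j\frac{\lambda_j}{1+s\lambda_j},
$$

where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $K/n$. Directions with $\lambda_j\gg1/s$ are suppressed, and those with $\lambda_j\ll1/s$ are kept.

**Lemma 2.** *The vectors $b_i$ are predictable, $\|b_i\|\le\|\phi_i\|$, and $\frac1n\sum_ib_ib_i^\top\preceq I/s$. Let $y_i=\langle\phi_i-b_i,b_i\rangle$. If $\max_iK_{ii}\le\kappa$, then for every $r\ge1$,*

$$
\frac1n\sum_iy_i\ge0,\qquad \frac1n\sum_iy_i^2\le4\kappa\Big(\gamma(s)-\gamma(sr^2)+\frac\kappa r\Big).
$$

Predictability is the reason for using a triangular factor. With a symmetric square root, the coefficient of $\xi_t$ in $\log W_i$ would depend on later gradients, and hence on $\xi_t$ itself.

### 3.3 The generalization gap is a covariance

For $n\ge256$, let $\hat R_t$ be the average of $\hat R^{(s)}_t$ over all powers of two $s\in[n^{1/8},n^{1/4}]$. This estimator has no tuning parameter.

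**Theorem 3.** *For every $P$, $\ell$, $f$, $d$, $T$, $(\eta_t)$, $\beta$ and every $\kappa\ge1$,*

$$
\mathbb E\Big[\mathbf 1\{\max_iK_{ii}\le\kappa\}\ \max_{t\in\mathcal T}|\hat R_t-R_t|\Big]\le C\kappa e^{\kappa/2}\sqrt{\frac{\log\log n}{\log n}+\frac{\log(2|\mathcal T|)}{n^{1/9}}}.
$$

Subtracting the training loss from (3) gives the covariance formula of the introduction. The event in the theorem concerns only the training gradients that were actually computed, so no Lipschitz assumption is made. For polynomially many checkpoints, the error vanishes whenever $\kappa\le(1-\delta)\log\log n$ with $\delta>0$ fixed.

Theorem 3 follows from a bound at a single scale. Define

$$
\omega(s,r)=\gamma(s/r^3)-\gamma(sr^2),
$$

a smoothed measure of the trace carried by eigenvalues near $1/s$.

**Theorem 4.** *Let $r\ge2$ be an integer, and let $s$ be a multiple of $r^2$ with $r^8\le s\le n^{1/4}$. Let $\mathcal A\subseteq\{\max_iK_{ii}\le\kappa\}$ be an event, determined by $(S,\xi)$, that is invariant under permutations of the samples. Then*

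$$
\mathbb E\Big[\mathbf 1_{\mathcal A}\max_{t\in\mathcal T}|\hat R^{(s)}_t-R_t|\Big]\le Ce^{\kappa/2}\sqrt{\kappa\,\mathbb E[\mathbf 1_{\mathcal A}\,\omega(s,r)]+\frac{e^{5\kappa}}{r}+\frac{r^2\log(2|\mathcal T|)}{s}}.
$$

The idea of the proof is as follows. Hide a block of $m=s/r^2$ samples and reveal all the others. The trajectory carries at most about $\frac m2\gamma(s/r^3)$ nats about the block, because the shared directions can be learned cheaply from past steps. The weights $W_i$ certify that it carries at least about $\frac m2\gamma(s)$ nats. If the weighted training loss differed from the test loss, that difference would certify still more. So the difference is small whenever the two bounds nearly agree. Since $\gamma$ is decreasing and lies in $[0,\kappa]$, they nearly agree at most scales.

**Remark (the training set as a validation set).** The same weights serve all checkpoints. Choosing the checkpoint with the smallest $\hat R_t$ therefore gives a test loss within $2\max_t|\hat R_t-R_t|$ of the best one in $\mathcal T$.

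### 3.4 Understanding how much noise is needed

The quantity $\omega$ is polynomially small when the spectrum consists of a decaying head and a bulk of small eigenvalues.

**Corollary 5.** *Fix $\alpha>1$ and $a\in(0,1]$. Let $\mathcal A$ be the event that $\max_iK_{ii}\le\kappa$ and $\lambda_j\le\kappa(j^{-\alpha}+n^{-a})$ for all $j$. There are $c,C'>0$ depending only on $(\alpha,a)$, and a scale $s=s(n,a)$, such that*

$$
\mathbb E\Big[\mathbf 1_{\mathcal A}\max_{t\in\mathcal T}|\hat R^{(s)}_t-R_t|\Big]\le C'e^{3\kappa}n^{-c}\sqrt{\log(2|\mathcal T|)}.
$$

For such runs the error is polynomially small up to $\kappa=\frac c4\log n$. This range is optimal up to the constant.

**Theorem 6.** *Let $\kappa\ge56\log n$. There are $\ell$, $f$ and a one-step run (1) such that every estimator $\tilde R=\tilde R(S,\xi)$ satisfies*

$$
\sup_P\ \mathbb E\big[\mathbf 1\{K=\kappa I\}\,|\tilde R-R_1|\big]\ge\frac12-\frac5n.
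$$

*The estimator may be randomized, may know $\ell$ and $f$, and may retrain any number of times. Without the indicator, the same bound holds for noiseless gradient descent.*

The event $K=\kappa I$ is contained in the event of Corollary 5. Within that class of spectra, the gap thus stops being observable at $\kappa=\Theta(\log n)$.

### 3.5 Extension to mini-batches

Suppose that sample $i$ enters step $t$ with the factor $\zeta_{ti}/q$, where the $\zeta_{ti}$ are independent Bernoulli($q$) variables. Keep the definition of $\phi$. Monitor only the first $N$ samples, and apply the estimator of Theorem 3 to their vectors $\phi_1,\dots,\phi_N$, using $N$ in place of $n$ and the noise

$$
\xi_t^\sharp=\xi_t+\sum_{i\le N}(\zeta_{ti}/q-1)\,\phi^t(z_i).
$$

**Corollary 7.** *Suppose that always $\|\phi(z)\|^2\le\kappa$ and $\|\phi^t(z)\|\le q\epsilon$. If $256\le N\le\min(n,1/\epsilon)$, then $\mathbb E\max_{t\in\mathcal T}|\hat R_t-R_t|$ is at most the bound of Theorem 3, with $N$ in place of $n$, plus $N\epsilon\sqrt\kappa$.*

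For gradients bounded by $G$ and steps at most $\eta$, one can take $\epsilon=G\sqrt{\beta\eta/2}/(qn)$. With $N=\min(n,\lfloor\epsilon^{-1/2}\rfloor)$, the estimate for the final model is consistent as $n\to\infty$ and $\epsilon\to0$ at fixed $\kappa$. The value of $\kappa$ is the same as for full batches.

## 4 Calculations for simple models

### 4.1 A two-point domain

Let $z$ be uniform on $\{-1,1\}$. Take one step with $\phi(z)=\sqrt\kappa\,z$, and let $f(w,z)=\mathbf 1\{z=1\}$. The test loss is $1/2$, but

$$
\hat R_1^{(0)}\to\big(1+e^{2\sqrt\kappa\,\xi}\big)^{-1},
$$

which stays random. In (3), the factor $\sqrt\kappa$ is replaced by $\sqrt{\kappa/(1+s\kappa)}\le s^{-1/2}$, and $\hat R_1\to1/2$. In the opening example, by contrast, $\|b_i\|^2=16/(1+16s/n)$ and the likelihood ratios are essentially unchanged. The same estimator handles both cases.

### 4.2 A model on which retraining fails

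Let $z$ be uniform on $[0,1]$. Take one step with $\phi(z)=z$, and let $f=\mathbf 1\{\sin(2\pi Y)>0\}$. This loss does not depend on $z$, so the gap is zero and $\hat R_1=R_1$ exactly. Deleting sample $i$ and keeping the noise replaces $Y$ by $Y-z_i$. By the Glivenko–Cantelli theorem, the average leave-one-out loss tends to $1/2$. Hence $|\bar\Delta_n|\to1/2$. Retraining describes neighboring models, which need not resemble the trained one.

### 4.3 High-dimensional networks

Suppose that $d\le An$, $\|\nabla\ell\|^2\le An$ and $\sum_t\eta_t\le A$ for a constant $A$. This is the usual proportional scaling, in which gaps are of order one. Then $\max_iK_{ii}\le A^2\beta/(2n)$. The total injected displacement $\sum_t\sqrt{2\eta_t/\beta}\,\xi_t$ has mean square at most $2A^2n/\beta$. With $\beta=n\sqrt{\log\log n}$, this displacement tends to zero and Theorem 3 still gives consistency. The required noise can therefore be asymptotically negligible in parameter space.

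## 5 Related Work and Discussion

**Bounds along the trajectory.** For Lipschitz losses, stability and information-theoretic arguments bound the expected gap of (1) by $O(\sqrt\kappa)$ (Mou et al., 2018; Negrea et al., 2019). Transfer theorems for differential privacy likewise need a small privacy parameter (Dwork et al., 2015; Bassily et al., 2016). Theorem 3 shows that for the adaptive Gaussian mechanism (2), overfitting can be measured at any constant privacy parameter. Clerico et al. (2025), Chen et al. (2025) and Tuci et al. (2026) give upper bounds for training without added noise.

**Estimates of the gap.** Our starting point is Yang and Chaudhari (2025). Patil et al. (2024) prove that leave-one-out is consistent for least squares, and Luo et al. (2023) approximate it using Hessians. Bellec and Tan (2024) and Han and Imaizumi (2025) estimate the risk from one run under specific random designs. Lovig (2026) modifies gradient descent so that training error tracks test error on Gaussian mixtures. These results need no added noise. Theorem 6 shows that some structural assumption is then unavoidable.

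**Likelihood ratios and fluctuations.** The first part of Lemma 1 is the likelihood-ratio method (Glynn, 1990). Its equilibrium counterparts are importance-sampling cross-validation and WAIC (Gelfand et al., 1992; Watanabe, 2010). Its second-moment calculation parallels the one for inverse-intensity residuals of Gibbs point processes (Stoyan and Grabarnik, 1991; Baddeley et al., 2008). Known noise is also used to undo selection in Tian and Taylor (2018). Yaida (2019) derives stationary fluctuation–dissipation relations for training quantities.

**Ingredients of the proof.** Reference distributions that omit a block of data appear in Negrea et al. (2019). Gaussian mixtures of exponential martingales appear in de la Peña et al. (2004). Our truncation is the individual filter of Feldman and Zrnic (2021). Choosing a scale by telescoping resembles the pinning lemma (Montanari, 2008). Theorem 6 combines secret sharing (Shamir, 1979) with the type of argument used by Gastpar et al. (2024).

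**What remains open.** The rate in Theorem 3 is slow and its constants are not practical. A held-out set gives better accuracy, for a model trained on less data. We do not know the optimal rate for arbitrary spectra, or whether consistency for arbitrary spectra extends from $\kappa\approx\log\log n$ to $\kappa\approx\log n$.

## Appendix

### S.1 Gaussian identities

Let $\mathsf N$ be the standard Gaussian density on $\mathbb R^{Td}$. If $\mu(Y)$ is predictable, then $Y\mapsto\mathsf N(Y-\mu(Y))$ is a probability density, as one sees by integrating out $Y_T,\dots,Y_1$ in turn. In particular, given $S$, the density of $Y$ is $\mathsf N(Y-\sum_i\phi_i)=\mathsf N(\xi)$.

Since $\mathcal E(a)=\mathsf N(\xi-a)/\mathsf N(\xi)$, every predictable $a$ has $\mathbb E\,\mathcal E(a)=1$. If $a,a'$ are predictable with squared norms at most $\kappa$, then

$$
\mathbb E\langle\xi,a\rangle^2=\mathbb E\|a\|^2,\qquad \mathbb E\,\mathcal E(a)^2\le e^\kappa,\qquad \mathbb E\,\mathcal E(a)\mathcal E(a')-1\le e^{3\kappa}\big(\mathbb E\langle a,a'\rangle^2\big)^{1/2}. \tag{S1}
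$$

The first is orthogonality of martingale increments. The other two follow from $\mathcal E(a)\mathcal E(a')=\mathcal E(a+a')e^{\langle a,a'\rangle}$. For the third, use Cauchy–Schwarz and $|e^x-1|\le e^\kappa|x|$ for $|x|\le\kappa$.

Permuting the samples with $\xi$ fixed leaves $Y$ unchanged and preserves the joint law. We refer to this as *symmetry*.

### S.2 Proof of Lemma 1

We have $M_i\mathsf N(\xi)=\mathsf N(Y-\sum_{j\ne i}\phi_j)$, which is the density of the run without sample $i$. This proves the identity.

Let $g(z)$ be any function of $(z,Y)$ with $|g|\le1$, and let $k(z,z')=\langle\phi(z),\phi(z')\rangle$. Since $M_1M_2=\mathcal E(-\phi_1-\phi_2)e^{K_{12}}$,

$$
\mathbb E\,M_1M_2\,g(z_1)g(z_2)=\mathbb E'\iint e^{k(z,z')}g(z)g(z')\,dP\,dP,
$$

where $\mathbb E'$ refers to the run without samples $1$ and $2$.

The kernel $\sum_{l\ge1}k^{l-1}/l!$ has the form $\sum_j\chi_j(z)\chi_j(z')$, with $\sum_j\chi_j(z)^2\le e^\kappa/\kappa$. The operator $k$ has norm at most $\rho\kappa$ on $L^2(P)$. Therefore

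$$
\iint(e^k-1)\,g(z)g(z')\,dP\,dP=\sum_j\langle g\chi_j,k\,(g\chi_j)\rangle_{L^2(P)}\le e^\kappa\rho .
$$

Let $\bar M=\frac1n\sum_iM_i$. Apply this with $g=f(w_t,\cdot)-R_t$ and with $g=1$, and bound the diagonal terms by (S1). Both $\bar M(\hat R_t^{(0)}-R_t)$ and $\bar M-1$ then have second moment at most $e^\kappa(1/n+\rho)$. Since $|\hat R^{(0)}_t-R_t|\le1$, the error is at most the sum of their absolute values. ∎

### S.3 Proof of Lemma 2

A leading block of $L$ is the Cholesky factor of the corresponding block of $V_s$. So the first $t$ blocks of $b_i$ depend only on the first $t$ blocks of $\phi_1,\dots,\phi_n$, and $b_i$ is predictable. Since $V_s\succeq I$, we have $\|L^{-1}\|_{\rm op}\le1$, and in particular $L_{kk}\ge1$. Also $sL^{-1}\Sigma L^{-\top}=I-L^{-1}L^{-\top}\preceq I$.

Next, $sL^{-1}\Sigma=L^\top-L^{-1}$. For $x\ge1$ we have $x-1/x\ge2\log x$ and $\log x\ge1-1/x$. Hence

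$$
\frac sn\sum_i\langle\phi_i,b_i\rangle=\sum_k(L_{kk}-L_{kk}^{-1})\ge\log\det V_s\ge\operatorname{tr}(I-V_s^{-1})=\frac sn\sum_i\|b_i\|^2,
$$

which gives $\sum_iy_i\ge0$.

Any triangular matrix $H$ with positive diagonal and $\|H\|_{\rm op}\le1$ satisfies

$$
\|I-H\|_F^2\le2\sum_k(1-H_{kk})\le-2\log\det H. \tag{S2}
$$

Thus $\|I-L^{-1}\|_F^2\le\log\det V_s\le s\kappa$.

Put $s_+=sr^2$ and $\psi_i=V_{s_+}^{-1}\phi_i$. We have $\|\Sigma V_{s_+}^{-1}\|_F^2\le\kappa/s_+$, so

$$
\frac1n\sum_i\langle b_i,\psi_i\rangle=\operatorname{tr}(L^{-1}\Sigma V_{s_+}^{-1})\ge\gamma(s_+)-\kappa/r.
$$

Together with $\frac1n\sum_i\|\psi_i\|^2\le\gamma(s_+)$, this gives

$$
\frac1n\sum_i\|b_i-\psi_i\|^2\le\gamma(s)-\gamma(s_+)+2\kappa/r.
$$

Finally, $y_i=\langle\phi_i,b_i-\psi_i\rangle-\phi_i^\top(V_s^{-1}-V_{s_+}^{-1})\phi_i$. The last quadratic form lies in $[0,\kappa]$ and has average $\gamma(s)-\gamma(s_+)$. Squaring and averaging proves the claim. ∎

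### S.4 Proof of Theorem 4

**Step 0: truncation.** Replace $\phi^t(z)$ by $\phi^t(z)\mathbf 1\{\sum_{t'\le t}\|\phi^{t'}(z)\|^2\le\kappa\}$, and run (2) with the same $S$ and $\xi$. By induction on $t$, the two runs have the same $Y$ and the same $\phi_1,\dots,\phi_n$ on $\mathcal A$. We may therefore assume that $\|\phi(z)\|^2\le\kappa$ for every $z$ and every trajectory.

Write $\mathbb E_{\mathcal A}X=\mathbb E[\mathbf 1_{\mathcal A}X]$, and set

$$
m=s/r^2,\qquad u=s^2,\qquad s_-=s/r^3=m/r.
$$

Then $su/n\le1/s\le r^{-8}$. Call a quantity *external* if it is a function of $(Y,z_{m+1},\dots,z_n)$.

**Step 1: an external version of the $b_i$.** Let $\Sigma'=\frac1n\sum_{j>u}\phi_j\phi_j^\top$, and let $L'$ be the Cholesky factor of $V'=I+s\Sigma'$. Define $b'(z)=L'^{-1}\phi(z)$ and $b_i'=b'(z_i)$. The function $b'(\cdot)$ is external and predictable, with $\|b'(z)\|^2\le\kappa$.

The matrix $H=L^{-1}L'$ satisfies the conditions of (S2), and

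$$
-2\log\det H=\log\det V_s-\log\det V'\le\operatorname{tr}(V_s-V')\le\kappa/s.
$$

Since $b_i=Hb_i'$, we obtain

$$
\|b_i-b_i'\|\le\kappa/\sqrt s. \tag{S3}
$$

By Lemma 2, $\sum_i\langle a,b_i\rangle^2\le n\|a\|^2/s$ for every $a$. Take $a=\phi_2$ and $a=b_2$, and use symmetry followed by (S3). This gives

$$
\mathbb E\langle\phi_2,b_1'\rangle^2+\mathbb E\langle b_2',b_1'\rangle^2\le C\kappa^3/s. \tag{S4}
$$

**Step 2: normalizing constants.** Let $\bar W=\frac1n\sum_iW_i$ and $Z_0=\int\mathcal E(b'(z))\,dP(z)$. Both have mean one. We claim that

$$
\mathbb E|\bar W-1|\le Ce^{2\kappa}/r,\qquad \mathbb E|Z_0-1|\le Ce^{4\kappa}/r. \tag{S5}
$$

Since $n^{-2}\sum_{i,j}\langle b_i,b_j\rangle^2\le\kappa/s$, (S1) gives $\operatorname{Var}\bar W\le e^{3\kappa}\sqrt{\kappa/s}$. This proves the first bound.

For the second, let $z,z'\sim P$ be independent of each other and of the run. Exchange the names of $(z,z')$ and $(z_1,z_2)$ in the joint density. Because $b'(\cdot)$ is external,

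$$
\mathbb E\langle b'(z),b'(z')\rangle^2=\mathbb E\big[\mathcal E\big(\phi(z)+\phi(z')-\phi_1-\phi_2\big)\,\langle b_1',b_2'\rangle^2\big].
$$

The argument of $\mathcal E$ has squared norm at most $16\kappa$. By Cauchy–Schwarz, (S1) and (S4), the right side is at most $Ce^{9\kappa}s^{-1/2}$. Then (S1) gives $\operatorname{Var}Z_0\le Ce^{8\kappa}s^{-1/4}$, and $s\ge r^8$ proves the claim.

**Step 3: centering the block.** Let $\bar\phi$ be the mean of $\phi_1,\dots,\phi_u$, and let $c_0=u/(u-m)$, so that $c_0^2\le1+1/r$. Define

$$
v=\sum_{j\le m}\phi_j-\frac m{u-m}\sum_{m<j\le u}\phi_j=c_0\sum_{j\le m}(\phi_j-\bar\phi).
$$

By (2), $\xi+v$ is external.

Let $\mathbb E_\sigma$ denote the average over permutations of $z_1,\dots,z_u$. These fix $\xi$, $Y$, $\mathcal A$, $\Sigma'$ and $b'(\cdot)$, and by symmetry $\mathbb E_\sigma$ may be inserted into any expectation. The mean of a continuous convex function of a sum sampled without replacement is at most its mean under sampling with replacement (Hoeffding, 1963, Theorem 4). For any vector $a$ fixed by these permutations, we thus have

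$$
\mathbb E_\sigma v=0,\qquad \mathbb E_\sigma\langle v,a\rangle^2\le c_0^2\,\frac mu\sum_{j\le u}\langle\phi_j,a\rangle^2. \tag{S6}
$$

If also $\|a\|^2\le\kappa$, then $|c_0\langle\phi_j-\bar\phi,a\rangle|\le4\kappa$. The inequality $e^x\le1+x+\frac12x^2e^{|x|}$ then gives

$$
\mathbb E_\sigma e^{\langle v,a\rangle}\le\exp\Big(2e^{4\kappa}\frac mu\sum_{j\le u}\langle\phi_j,a\rangle^2\Big). \tag{S7}
$$

**Step 4: the upper bound on information.** Let $g_j$ be independent standard Gaussians, and define

$$
\mathsf Q(Y)=\mathbb E_g\,\mathsf N\Big(\xi+v-\sqrt{s_-/n}\sum_{j>u}g_j\phi_j\Big).
$$

For fixed $g$, the argument is $Y$ minus a predictable external vector. So $\mathsf Q$ is a probability density in $Y$ that depends on the data only through $z_{m+1},\dots,z_n$.

For fixed $Y$, Gaussian convolution shows that $\mathsf Q(Y)$ is the $N(0,V_-)$ density at $\xi+v$, where $V_-=I+s_-\Sigma'$. Hence $\Lambda=\log(\mathsf N(\xi)/\mathsf Q(Y))$ satisfies

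$$
\Lambda=\tfrac12\log\det V_-+\tfrac12(\xi+v)^\top V_-^{-1}(\xi+v)-\tfrac12\|\xi\|^2\le\tfrac12s_-\kappa+\xi^\top V_-^{-1}v+\tfrac12v^\top V_-^{-1}v.
$$

The middle term vanishes under $\mathbb E_\sigma$. By (S6), applied in an eigenbasis of $V_-$,

$$
\mathbb E_{\mathcal A}\,v^\top V_-^{-1}v\le c_0^2\,m\,\mathbb E_{\mathcal A}\,\phi_1^\top V_-^{-1}\phi_1 .
$$

Moreover $\|V_-^{-1}-V_{s_-}^{-1}\|_{\rm op}\le s_-u\kappa/n\le\kappa/r$. By symmetry we conclude that

$$
\frac1m\mathbb E_{\mathcal A}\Lambda\le\frac12\mathbb E_{\mathcal A}\gamma(s_-)+\frac{C\kappa^2}r. \tag{S8}
$$

**Step 5: an external approximation of $-\log W_i$.** Define the external functions

$$
\Gamma(z)=2e^{4\kappa}\frac mu\Big(m\kappa^2+\sum_{m<j\le u}\langle\phi_j,b'(z)\rangle^2\Big),\qquad h(z)=\langle\xi+v,b'(z)\rangle-\tfrac12\|b'(z)\|^2-\Gamma(z).
$$

For every ordering of the samples, $\Gamma(z)$ is at least the exponent in (S7) with $a=b'(z)$. So $\mathbb E_\sigma e^{h(z)}\le\mathcal E(b'(z))$, and (S5) gives

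$$
\mathbb E_{\mathcal A}\Big[\int e^h\,dP-1\Big]\le Ce^{4\kappa}/r. \tag{S9}
$$

Expanding the definitions, $h(z_1)=-\log W_1+y_1+x$, where

$$
x=\langle\xi+\phi_1,b_1'-b_1\rangle+\tfrac12(\|b_1\|^2-\|b_1'\|^2)+\langle v-\phi_1,b_1'\rangle-\Gamma(z_1).
$$

By (S1) and (S3), the first two terms have mean absolute value at most $C\kappa^{3/2}/r$.

For the third term, write $v-\phi_1=v^{(1)}-\frac1{u-m}\sum_{m<j\le u}\phi_j$. Here $v^{(1)}$ is the analogue of $v$ for the block $\{2,\dots,m\}$ inside $\{2,\dots,u\}$. Permuting $z_2,\dots,z_u$ fixes $b_1'$, so (S6) applies to $v^{(1)}$. With (S4), the third term has second moment at most $Cm\kappa^3/s=C\kappa^3/r^2$.

For the last term, (S4) gives $\mathbb E\,\Gamma(z_1)\le Ce^{4\kappa}\kappa^3/r^2$. Altogether,

$$
\mathbb E|x|\le Ce^{5\kappa}/r. \tag{S10}
$$

**Step 6: matching the two bounds.** Let $\mathcal F$ consist of the $2|\mathcal T|$ external functions $f(w_t,\cdot)$ and $1-f(w_t,\cdot)$, for $t\in\mathcal T$. For $F\in\mathcal F$, put

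$$
X_F=\frac1n\sum_iW_iF(z_i)-\int F\,dP.
$$

Let $F^*$ maximize $X_F$, with ties broken in a fixed order. This choice is invariant under permutations of the samples.

Fix $\theta>0$, and define

$$
Z_F=\int(e^h+\theta F)\,dP,\qquad \Xi_F=\sum_{i\le m}\log\frac{e^{h(z_i)}+\theta F(z_i)}{Z_F}-\Lambda .
$$

Then $\mathbb Ee^{\Xi_F}=1$. Indeed, the factor $e^{-\Lambda}$ replaces the density of $Y$ by $\mathsf Q$. After that, each of $z_1,\dots,z_m$ integrates to one, because $h$, $F$ and $\mathsf Q$ are external. By Jensen's inequality,

$$
\mathbb E_{\mathcal A}\Xi_{F^*}\le\mathbb E\log\Big(1+\sum_Fe^{\Xi_F}\Big)\le\log(1+2|\mathcal T|).
$$

Now use symmetry within the block, $\log Z\le Z-1$, (S8) and (S9):

$$
\mathbb E_{\mathcal A}\log\big(e^{h(z_1)}+\theta F^*(z_1)\big)\le\frac12\mathbb E_{\mathcal A}\gamma(s_-)+\theta\,\mathbb E_{\mathcal A}\!\int F^*dP+\frac{Ce^{4\kappa}}r+\frac{\log(1+2|\mathcal T|)}m. \tag{S11}
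$$

To bound the left side from below, note that $\tau\mapsto\log(e^\tau+\theta F^*(z_1))$ is convex. Its slope at $\tau=-\log W_1$ is $(1+\theta W_1F^*(z_1))^{-1}$, which lies in $(0,1]$ and is within $\theta W_1$ of one. The tangent inequality and $\log(1+a)\ge a-a^2/2$ for $a\ge0$ give

$$
\log\big(e^{h(z_1)}+\theta F^*(z_1)\big)\ge-\log W_1+\theta W_1F^*(z_1)-\tfrac12\theta^2W_1^2+y_1-\theta W_1|y_1|-|x|.
$$

Apply $\mathbb E_{\mathcal A}$. By symmetry, every term on the right except $|x|$ may be replaced by its average over all $n$ samples. The average of $-\log W_i$ is $\frac12\gamma(s)+\langle\xi,\bar b\rangle$, where $\bar b=\frac1n\sum_ib_i$. By Lemma 2, $\bar b$ is predictable and $\|\bar b\|^2\le1/s$, so $\mathbb E|\langle\xi,\bar b\rangle|\le1/r$. The average of the $y_i$ is non-negative, and $\mathbb EW_1^2\le e^\kappa$.

Comparing with (S11) and using (S10), we find

$$
\theta\,\mathbb E_{\mathcal A}X_{F^*}\le\Delta+\tfrac12\theta^2e^\kappa+\theta e^{\kappa/2}(\mathbb E_{\mathcal A}y_1^2)^{1/2},
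$$

where

$$
\Delta=\frac12\mathbb E_{\mathcal A}\,\omega(s,r)+\frac{Ce^{5\kappa}}r+\frac{\log(1+2|\mathcal T|)}m.
$$

Take $\theta=e^{-\kappa/2}\sqrt{2\Delta}$. Lemma 2 gives $\mathbb E_{\mathcal A}y_1^2\le4\kappa(\mathbb E_{\mathcal A}\,\omega(s,r)+\kappa/r)$. So $\mathbb E_{\mathcal A}X_{F^*}$ satisfies the bound in the theorem.

It remains to normalize the weights. For $F=f(w_t,\cdot)$,

$$
\hat R_t^{(s)}-R_t=X_F-(\bar W-1)\hat R^{(s)}_t\le X_{F^*}+|\bar W-1|.
$$

Using $1-F$ gives the same bound for $R_t-\hat R^{(s)}_t$. Now (S5) completes the proof. ∎

### S.5 Proofs of Theorem 3 and Corollary 5

For Theorem 3, the error is at most one. We may therefore assume that $\kappa\le\log\log n$ and that $n$ exceeds an absolute constant.

Let $r=2^k$ be the smallest power of two with $r\ge e^{5\kappa}\log n$. Then $r\le2\log^6n$. Every scale $s$ in the definition of $\hat R_t$ satisfies the conditions of Theorem 4, with $r^2/s\le n^{-1/9}$.

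Each interval $[2^j,2^{j+1}]$ lies in at most $5k$ of the intervals $[s/r^3,sr^2]$. On $\mathcal A=\{\max_iK_{ii}\le\kappa\}$, telescoping therefore gives

$$
\sum_s\omega(s,r)\le5k\,\gamma(0)\le5k\kappa .
$$

The number of scales is at least $\frac18\log_2n-1$, so the average of $\omega(s,r)$ is at most $C\kappa\log\log n/\log n$. Average Theorem 4 over $s$ and use concavity of the square root. ∎

For Corollary 5, take $r=\lfloor n^{\min(1/32,\,a/20)}\rfloor$ and $s=r^8$. We may assume $r\ge2$. An eigenvalue $\lambda$ contributes at most $\min(\lambda,\,r^{-5},\,r^{10}\lambda^2)$ to $\omega(s,r)$. On $\mathcal A$, the indices with $j^{-\alpha}\le n^{-a}$ contribute at most $2\kappa^2r^{10}n^{-a}\le2\kappa^2n^{-a/2}$. The other indices contribute at most

$$
\sum_j\min(r^{-5},2\kappa j^{-\alpha})\le C_\alpha\,\kappa\,r^{-5(1-1/\alpha)}.
$$

Apply Theorem 4. ∎

### S.6 Proof of Theorem 6

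Choose a prime $p\in[n^3,2n^3]$, and let samples be pairs $z=(x,y)\in\mathbb F_p^2$. Use one parameter per pair, with $\ell(w,z)=-w^{(z)}$, $w_0=0$, $\eta_1=n$ and $\beta=2n\kappa$. Then $\phi(z)=\sqrt\kappa\,e_z$, and $w_1$ is the vector of sample counts plus $\xi/\sqrt\kappa$.

To define $f$, round the coordinates of $w$ to integers. Suppose the result is the indicator of $n$ pairs with distinct $x$. Let $F_w$ be the polynomial of degree less than $n$ through these pairs, and set $f(w,(x,y))=\mathbf 1\{F_w(x)\ne y\}$. Otherwise set $f=0$.

For a polynomial $F$, let $P_F$ be the law of $(x,F(x))$ with $x$ uniform. Consider two priors. In the first, $F$ is uniform among polynomials of degree less than $n$. In the second, it is uniform among monic polynomials of degree $n$. Under either prior, the values of $F$ at up to $n$ distinct points are independent and uniform. So $(S,\xi)$ has the same law under both.

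Let $\mathcal G$ be the event that the $x_i$ are distinct and rounding recovers the counts. Then

$$
\Pr(\mathcal G^c)\le\frac{n^2}{2p}+2p^2e^{-\kappa/8}\le\frac{17}{2n}.
$$

On $\mathcal G$ we have $K=\kappa I$. Under the first prior, $F_{w_1}=F$ and $R_1=0$. Under the second, $F-F_{w_1}$ has exactly $n$ roots, so $R_1=1-n/p$. The two Bayes risks on $\mathcal G$ thus sum to at least $(1-n^{-2})\Pr(\mathcal G)\ge1-10/n$. One of them is at least $\frac12-\frac5n$. Without noise, rounding is exact and the same argument applies. ∎

### S.7 Proof of Corollary 7

Condition on the unmonitored samples and their variables $\zeta_{ti}$. The iterate $w_t$ is then a function of the first $t$ blocks of $Y^\sharp=\sum_{i\le N}\phi_i+\xi^\sharp$. The estimation error is a function of $(z_1,\dots,z_N,Y^\sharp)$ with values in $[0,1]$. If $\xi^\sharp$ were standard Gaussian, Theorem 3 would apply with $N$ samples. It suffices to bound the total variation distance to that case.

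Given $S$ and the past, $\xi_t^\sharp=\xi_t+\nu$, where $\nu$ is independent of $\xi_t$, has mean zero, and satisfies $\|\nu\|\le N\epsilon\le1$. Let $\nu'$ be an independent copy of $\nu$. The Kullback–Leibler divergence from $N(0,I)$ is at most the $\chi^2$ divergence, which equals

$$
\mathbb Ee^{\langle\nu,\nu'\rangle}-1\le\mathbb E\langle\nu,\nu'\rangle^2\le q^{-2}\sum_{i,j\le N}\langle\phi^t(z_i),\phi^t(z_j)\rangle^2\le N\epsilon^2\sum_{i\le N}\|\phi^t(z_i)\|^2.
$$

By the chain rule, the total divergence is at most $N^2\epsilon^2\kappa$. Pinsker's inequality bounds the total variation distance by $N\epsilon\sqrt\kappa$. ∎
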